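# A SHORT PROOF OF THE SADDLE POINT THEOREM FOR CONVEX MIN–MAX STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

Consider minimizing, over a convex subset of $\mathbb{R}^n$, the worst expected value of a convex integrable cost, where the distribution ranges over a tight and weakly closed family on a metric space. Under boundedness and continuity conditions, Shapiro and Kleywegt proved that every optimal solution forms a saddle point with a mixture of at most $n+1$ distributions of the family. We give a short proof of their theorem. The distributions are the points of a minimal closed set, and their weights come from a vector of least norm. The proof uses no subgradients and cites no minimax, separation, Helly or Carathéodory theorem. Of the boundedness and continuity conditions it needs only that, for decisions near the optimal one, the cost is a bounded upper semicontinuous function of the random element.

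*Keywords:* Stochastic programming; Min–max optimization; Saddle point; Worst-case distribution; Radon partition

## 1 INTRODUCTION

When the distribution in a stochastic program is known only to belong to a family $\mathcal{A}$, a decision $x \in S \subset \mathbb{R}^n$ can be judged by its largest expected cost. The resulting problem is

$$\min_{x \in S} \Big\{ f(x) := \sup_{\mu \in \mathcal{A}} \mathbb{E}_{\mu}[\phi(x, \omega)] \Big\}. \tag{1.1}$$

Its study goes back to Žáčková [14]. One may instead assign weights $p_i$ to some members $\mu_i$ of $\mathcal{A}$, form the mixture $\bar\mu = \sum_{i=1}^k p_i\mu_i$, and solve

$$\min_{x \in S} \mathbb{E}_{\bar\mu}[\phi(x, \omega)]. \tag{1.2}$$

The main theorem of Shapiro and Kleywegt [12, Theorem 2.1] connects the two problems. Under convexity, compactness and continuity assumptions, each optimal solution of (1.1) solves a problem (1.2) with $k \le n+1$ and the same optimal value. Their proof rests on the formula for the subdifferential of a supremum [7, p. 201].

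A shorter route is available from the theory of convex games, in which Helly's theorem reduces the family to $n+1$ members and a separation argument supplies the weights. This method is due to Bohnenblust, Karlin and Shapley [3]. The reduction for compact upper semicontinuous families is Levin's theorem [8] (see also [1,4,5]). The existence of weights for a finite family is the theorem of Fan, Glicksberg and Hoffman [6].

We keep this division into two steps and prove each in a few lines. The simplification lies in the first step. We take a minimal closed subfamily against which no decision near the optimal one does better than the optimal value. A single affine dependence then shows that this subfamily has at most $n+1$ members. Finiteness and the bound $n+1$ are thus obtained together, with no induction and no approximation by finite families.

The ingredients have precedents. The use of an affine dependence is Radon's [10]. The choice of a minimal closed set is modeled on Ransford's proof of the Bishop–Stone–Weierstrass theorem [11]. The second step is a form of the classical nearest point argument (see, e.g., [9, Section 16]). What we contribute is the direct proof of the first step, which we have not seen elsewhere, and the resulting proof of the theorem of [12]. Section 2 contains the whole argument, and Section 3 compares it with the earlier ones.

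## 2 SADDLE POINTS OF MIN–MAX PROBLEMS

Throughout, $\mathcal{A}$ is a nonempty set of probability measures on $(\Omega,\mathcal{F})$, the set $S\subset\mathbb{R}^n$ is convex, and $\phi: S\times\Omega\to\mathbb{R}$ satisfies two conditions.

(A1) $\phi(x,\cdot)$ is measurable and $\mu$-integrable whenever $x\in S$ and $\mu\in\mathcal{A}$.

(A2) $\phi(\cdot,\omega)$ is convex on $S$ whenever $\omega\in\Omega$.

Let $\mathcal{C}$ be the set of finite convex combinations of members of $\mathcal{A}$, and put

$$g(x,\mu) := \mathbb{E}_\mu[\phi(x,\omega)], \qquad \mathcal{A}^*(x) := \{\mu\in\mathcal{A} : g(x,\mu)=f(x)\}.$$

On $S\times\mathcal{C}$ the function $g$ is real valued, convex in $x$ and affine in $\mu$. The dual of (1.1) is

$$\max_{\mu\in\mathcal{C}}\Big\{h(\mu):=\inf_{x\in S} g(x,\mu)\Big\}. \tag{2.1}$$

**Definition 2.1** A pair $(\bar x,\bar\mu)\in S\times\mathcal{C}$ is a *saddle point* of (1.1) if

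$$g(\bar x,\mu)\le g(\bar x,\bar\mu)\le g(x,\bar\mu)\quad\text{for all } x\in S,\ \mu\in\mathcal{C}. \tag{2.2}$$

The first proposition will select the measures, and the second their weights.

**PROPOSITION 2.1** *Let $X\subset\mathbb{R}^n$ be nonempty and convex, let $T$ be a compact Hausdorff space, and let $G:X\times T\to\mathbb{R}$ be convex in $x$ and upper semicontinuous in $t$. Suppose that*

$$T_x:=\{t\in T: G(x,t)\ge 0\}$$

*is nonempty for every $x\in X$. Then some set of at most $n+1$ points of $T$ meets every $T_x$.*

*Proof* Call a subset of $T$ *blocking* if it is closed and meets every $T_x$. The set $T$ is blocking. Since each $T_x$ is compact, the intersection of a chain of blocking sets is blocking. By Zorn's lemma there is a minimal blocking set $B$.

Suppose that $B$ contains $n+2$ distinct points, and give them pairwise disjoint open neighborhoods $U_1,\dots,U_{n+2}$. By minimality $B\setminus U_j$ is not blocking, so there is $x_j\in X$ with

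$$B\cap T_{x_j}\subset U_j,\qquad j=1,\dots,n+2. \tag{2.3}$$

The $n+1$ linear equations $\sum_j a_j=0$, $\sum_j a_jx_j=0$ have a nonzero solution $a\in\mathbb{R}^{n+2}$. Scale it so that its positive entries sum to one. Then

$$y:=\sum_{a_i>0}a_ix_i=\sum_{a_j<0}(-a_j)x_j$$

is a point of $X$ written as a convex combination in two ways. Take $t\in B\cap T_y$. Since $G(y,t)\ge0$, convexity gives $G(x_i,t)\ge0$ for some $i$ with $a_i>0$, and $G(x_j,t)\ge0$ for some $j$ with $a_j<0$. By (2.3), $t\in U_i\cap U_j=\emptyset$, a contradiction. ■

**PROPOSITION 2.2** *Let $G_1,\dots,G_k$ be real valued convex functions on a nonempty convex set $X$, with $\max_i G_i\ge0$ on $X$. Then $\sum_i p_iG_i\ge0$ on $X$ for some numbers $p_i\ge0$ that sum to one.*

*Proof* Write $\gamma:=(G_1,\dots,G_k)$ and $e:=(1,\dots,1)$, and order vectors componentwise. Let $D$ be the closure of

$$\{u\in\mathbb{R}^k : u\ge e+r\gamma(y)\ \text{ for some } r>0,\ y\in X\},$$

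and let $p$ be a point of $D$ of least Euclidean norm. Every point of $D$ has a component that is at least $1$, so $p\ne0$. Raising a negative component to zero does not leave $D$, so $p\ge0$.

Fix $x\in X$. For $r,s>0$ and $y\in X$, convexity gives

$$r\gamma(y)+s\gamma(x)\ge(r+s)\,\gamma\Big(\frac{ry+sx}{r+s}\Big).$$

Hence $D+s\gamma(x)\subset D$, and so $\|p+s\gamma(x)\|^2\ge\|p\|^2$ for all $s>0$. Expanding, dividing by $s$ and letting $s\downarrow0$, we get $p\cdot\gamma(x)\ge0$. Now divide $p$ by the sum of its components. ■

To apply these propositions to (1.1) we need two standard facts about the weak topology on the Borel probability measures of a metric space $\Omega$ (see [2, Sections 8.2 and 8.6]). They serve the same purpose in [12].

(W1) The weak topology is Hausdorff, and every tight closed set is compact (Prohorov's theorem).

(W2) If $\psi:\Omega\to\mathbb{R}$ is bounded and upper semicontinuous, then $\mu\mapsto\mathbb{E}_\mu[\psi]$ is upper semicontinuous (portmanteau theorem).

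**THEOREM 2.1** *Let $S$ be convex and let $\bar x$ solve* (1.1). *Assume that:*

(i) *conditions* (A1) *and* (A2) *hold;*

(ii) *$\mathcal{F}$ is the Borel sigma algebra of a metric space $\Omega$;*

(iii) *$\mathcal{A}$ is tight and weakly closed;*

(iv) *$\phi(x,\cdot)$ is bounded and upper semicontinuous for all $x\in S$ near $\bar x$.*

*Then there is a mixture $\bar\mu=\sum_{i=1}^kp_i\mu_i$, with $k\le n+1$, $\mu_i\in\mathcal{A}^*(\bar x)$, $p_i>0$ and $\sum_ip_i=1$, such that:*

(a) *$(\bar x,\bar\mu)$ is a saddle point of* (1.1);

(b) *$\bar\mu$ solves the dual problem* (2.1);

(c) *problems* (1.1) *and* (2.1) *have the same optimal value;*

(d) *$\bar x$ solves* (1.2), *and problems* (1.1) *and* (1.2) *have the same optimal value.*

*Proof* Put $v:=f(\bar x)$, which is finite by (iv). Let $X$ be the intersection of $S$ with a ball about $\bar x$ so small that (iv) holds on $X$. For $x\in X$, (W1) and (W2) show that $g(x,\cdot)$ is upper semicontinuous on the compact Hausdorff space $\mathcal{A}$. It therefore attains its supremum $f(x)$, and $f(x)\ge v$.

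Apply Proposition 2.1 with $T:=\mathcal{A}$ and $G:=g-v$. It gives $\mu_1,\dots,\mu_k\in\mathcal{A}$, with $k\le n+1$, such that $\max_i G(\cdot,\mu_i)\ge0$ on $X$. Proposition 2.2 then gives a mixture $\bar\mu=\sum_i p_i\mu_i$ with

$$g(x,\bar\mu)\ge v\quad\text{for all }x\in X. \tag{2.4}$$

Discard the terms with $p_i=0$. Since $g(\bar x,\mu_i)\le v$ for each $i$, inequality (2.4) at $\bar x$ forces $g(\bar x,\mu_i)=v$. Thus $\mu_i\in\mathcal{A}^*(\bar x)$ and $g(\bar x,\bar\mu)=v$.

By (2.4), $\bar x$ is a local minimizer of the convex function $g(\cdot,\bar\mu)$ on $S$, and hence a global one. This proves (d). Also $g(\bar x,\mu)\le v$ for all $\mu\in\mathcal{A}$, and hence for all $\mu\in\mathcal{C}$. Together with (d) this gives (2.2), which is (a). Finally, $h(\mu)\le g(\bar x,\mu)\le v=h(\bar\mu)$ for all $\mu\in\mathcal{C}$, which proves (b) and (c). ■

**Remark 2.1** Theorem 2.1 contains [12, Theorem 2.1], which has the same conclusions under stronger assumptions. There $S$ is closed, conditions (A1) and (A2) and finiteness of $f$ hold on a convex neighborhood of $S$, and $\phi(\bar x,\cdot)$ is continuous. The possibility of omitting these assumptions can also be deduced from the classical results mentioned in the introduction.

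**Remark 2.2** Assumptions (ii)–(iv) serve only to make $\mathcal{A}$ a compact Hausdorff space on which $g(x,\cdot)$ is upper semicontinuous for $x\in S$ near $\bar x$. Any other topology with these properties will do. In particular, the discrete topology covers every finite family $\mathcal{A}$.

## 3 EXAMPLES AND DISCUSSION

We first compare the proof with the earlier ones. Two examples then show that the bound $n+1$ is sharp and that assumption (iv) is needed on a neighborhood of $\bar x$.

### 3.1 Comparison with Earlier Proofs

The proof in [12] uses the subdifferential formula of [7], a further argument that removes the closure from that formula, the optimality condition with the normal cone, the Moreau–Rockafellar theorem, and Carathéodory's theorem. Propositions 2.1 and 2.2 replace all of these. Even the continuity of convex functions is not used.

A general minimax theorem such as Sion's [13] produces a worst distribution in the *closed* convex hull of $\mathcal{A}$. It does not show that this distribution can be taken to be a finite mixture, so it does not by itself prove Theorem 2.1.

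The closest competitor is the route through Helly's theorem. In the shortest form known to us, it reaches Proposition 2.1 in three stages.

1. Helly's theorem for finite families is proved by induction on the number of sets, with Radon's argument as the inductive step.
2. If the proposition fails, the open sets $(T\setminus T_x)^{n+1}$ cover the product $T^{n+1}$. A finite subcover gives a finite set $F\subset X$.
3. Any $n+1$ of the finitely many polytopes $\operatorname{conv}\{x\in F:G(x,t)<0\}$, $t\in T$, are shown to meet. Helly's theorem gives a point $y$ common to all of them, and then $T_y=\emptyset$.

Our entire proof of Proposition 2.1 is about as long as the first stage alone. Minimality takes the place of the induction, and Radon's argument is applied once, to the compact family itself. The covering of the product space and the auxiliary polytopes disappear. The price is Zorn's lemma and the Hausdorff property, which is automatic in Theorem 2.1. Both routes also need Proposition 2.2, for which we claim no novelty.

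### 3.2 The Number of Distributions

Let $S=\mathbb{R}^n$ and $\Omega=\{1,\dots,n+1\}$, and let $\mathcal{A}$ consist of the Dirac measures on $\Omega$. For $x=(x_1,\dots,x_n)$ put

$$\phi(x,i):=x_i\quad(i\le n),\qquad \phi(x,n+1):=-(x_1+\dots+x_n).$$

These functions sum to zero, so $f\ge0$ and $\bar x=0$ is optimal. The expected cost under weights $p_1,\dots,p_{n+1}$ is $\sum_{i\le n}(p_i-p_{n+1})x_i$. It is minimized at $0$ only when all the weights are equal. Hence all $n+1$ measures are needed.

### 3.3 Semicontinuity Near the Optimal Solution

Let $S=\mathbb{R}$ and $\Omega=[0,1]$, and let $\mathcal{A}$ again consist of the Dirac measures. Put

$$\phi(x,0):=-x,\qquad \phi(x,\omega):=x-\omega\quad(0<\omega\le1).$$

Then $f(x)=|x|$ and $\bar x=0$. Assumptions (i)–(iii) hold, every $\phi(x,\cdot)$ is bounded, and $\phi(0,\cdot)$ is continuous. However, $\mathcal{A}^*(0)=\{\delta_0\}$, and $0$ does not minimize $g(x,\delta_0)=-x$. The conclusion of Theorem 2.1 therefore fails if semicontinuity is assumed only at $x=\bar x$.
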